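# The Fourier coefficients of Generalized NK fitness functions, one neighborhood at a time

Claude

*Autonomous unpublished manuscript*

## Abstract

The Generalized NK (GNK) model builds a random fitness function by adding lookup tables, each of which reads only some positions of a sequence. Brookes, Aghazadeh and Listgarten proved that, for any alphabet size, the Fourier coefficients of this function are independent normal variables with explicit variances, and deduced an exact formula for its sparsity. Their proof diagonalizes a covariance matrix using hypergraphs and the spectra of graph products. Here we give a proof that takes a few lines and never forms the covariance matrix. Expanding each table in its own Fourier basis shows that the coefficients are weighted sums of disjoint sets of independent normal variables, from which independence, variances and sparsity can all be read off. The same proof covers alphabets whose size varies between positions.

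## Introduction

The number of measurements needed to learn a fitness function by Compressed Sensing depends on how many of its Fourier coefficients are nonzero. Brookes, Aghazadeh and Listgarten [1] calculated this number for the GNK model, which extends the NK model [2] to arbitrary neighborhoods. Their central theorem gives the joint distribution of all the coefficients. Its proof uses fourteen lemmas, which pass from the covariance matrix to hypergraphs, then to clique graphs, and finally to an induction over Cartesian and lexicographic graph products.

The other approaches known to us also work through second moments. Weinberger [3] obtained uncorrelated Fourier coefficients from the autocorrelation structure of landscapes on commutative groups. Buzas and Dinitz [4] proved the binary case of the theorem by showing that the product of the transposed Walsh matrix and the model matrix has orthogonal rows. More recently, Petti et al. [5] placed the GNK model among Gaussian process priors on sequence space, and showed how to compute the distribution of Fourier coefficients when a covariance kernel factors over positions. Such a factorization gives the shortest alternative proof that we know, and we compare it with ours in the Discussion.

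Our proof instead combines two older ideas. The first comes from the Walsh analysis of NK and "embedded" landscapes by Heckendorn and Whitley [6, 7]: a sum of functions of a few variables can be transformed one summand at a time. Fourier analysis of this kind has also been applied to larger alphabets [8]. The second is that each NK table is a small House-of-Cards landscape, whose Fourier coefficients all have the same variance [9, 10]. Neither idea is ours. Our contribution is to observe that, together with the rotational symmetry of the normal distribution, they prove the whole theorem of ref. 1. We have not found this argument in the literature.

The next two sections fix the notation.

### Fourier bases

Consider sequences of length $L$ in which position $i$ takes values in $\{0,\dots,q_i-1\}$, where $q_i\ge 2$. Let $\mathcal S$ be the set of these sequences. The main case in ref. 1 is $q_1=\dots=q_L=q$.

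For each position, choose a real orthogonal $q_i\times q_i$ matrix $\mathbf P_i$, with rows and columns numbered from zero, whose first column is constant:

$$P_i(s,0)=q_i^{-1/2}\quad\text{for every } s. \tag{1}$$

The Fourier basis is $\mathbf\Phi=\bigotimes_{i=1}^L\mathbf P_i$. Its columns are the functions

$$\phi_{\mathbf a}(\mathbf s)=\prod_{i=1}^L P_i(s_i,a_i),\qquad \mathbf a\in\mathcal S. \tag{2}$$

Since $\mathbf\Phi$ is orthogonal, each fitness function $f:\mathcal S\to\mathbb R$ has a unique expansion $f=\sum_{\mathbf a}\beta_{\mathbf a}\phi_{\mathbf a}$, with $\boldsymbol\beta=\mathbf\Phi^T\mathbf f$. The coefficient $\beta_{\mathbf a}$ belongs to the epistatic interaction among the positions in

$$U(\mathbf a):=\{i:a_i\neq0\}.$$

The basis of ref. 1, with its grouping into interactions, is a special case (Materials and Methods).

### The GNK model

A GNK model is specified by neighborhoods $V^{[1]},\dots,V^{[L]}\subseteq\{1,\dots,L\}$, of sizes $K_j=|V^{[j]}|$. The usual requirement that $j\in V^{[j]}$ will not be needed. Write $\mathbf s^{[j]}$ for the restriction of $\mathbf s$ to $V^{[j]}$. Neighborhood $j$ carries a table $f_j$ with one entry for each possible value of $\mathbf s^{[j]}$. All entries of all tables are independent $\mathcal N(0,1/L)$ variables, and

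$$f(\mathbf s)=\sum_{j=1}^L f_j(\mathbf s^{[j]}). \tag{3}$$

We write

$$m_j:=\prod_{i\notin V^{[j]}}q_i$$

for the number of sequences that share any one entry of table $j$. For a constant alphabet size, $m_j=q^{L-K_j}$.

## Results

### The Fourier coefficients as disjoint sums

Table $j$ is itself a fitness function on shorter sequences, so it has Fourier coefficients of its own, which we call $\gamma_{j,\mathbf a}$. These are an orthogonal transformation of the table's entries, and are therefore again independent $\mathcal N(0,1/L)$ variables. By Eq. 1, each basis function for the shorter sequences equals $\sqrt{m_j}$ times a basis function for the full sequences. Adding the tables gives

$$\beta_{\mathbf a}=\sum_{j:\;U(\mathbf a)\subseteq V^{[j]}}\sqrt{m_j}\;\gamma_{j,\mathbf a}. \tag{4}$$

No variable $\gamma_{j,\mathbf a}$ occurs in two of these sums. The coefficients are thus independent and normal, and those belonging to an interaction $U$ have variance

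$$\lambda_U=\frac1L\sum_{j:\;U\subseteq V^{[j]}}m_j. \tag{5}$$

The formal statement and complete proof are in Section S1.1.

For example, take $L=3$, $q=2$ and the neighborhoods $\{1,2\}$, $\{2,3\}$, $\{3\}$. Position 2 lies in the first two, so $\beta_{010}=\sqrt2\,\gamma_{1,010}+\sqrt2\,\gamma_{2,010}$, which has variance $4/3$. No neighborhood contains both 1 and 3, so $\beta_{101}$ is an empty sum and vanishes.

### The number of nonzero coefficients

Almost surely, a coefficient is nonzero exactly when its sum in Eq. 4 is nonempty. Let $\mathcal T$ be the collection of sets contained in at least one neighborhood. The sparsity $S(f)$, meaning the number of nonzero coefficients, is then

$$S(f)=\sum_{U\in\mathcal T}\;\prod_{i\in U}(q_i-1). \tag{6}$$

This is the quantity that enters the sample complexity estimates of ref. 1.

## Discussion

The proof uses two properties of the matrices $\mathbf P_i$, orthogonality and Eq. 1. It needs no graphs, eigenvalues, inductions or case distinctions.

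A more demanding comparison than ref. 1 is the covariance proof with its graph theory removed, in the spirit of the product kernels of ref. 5. That proof has four steps:

1. Compute $\mathbb E[f(\mathbf s)f(\mathbf t)]$ for all pairs of sequences.
2. Write the result as $\frac1L\sum_j\bigotimes_i\mathbf M_{ij}$, where $\mathbf M_{ij}$ is the identity if $i\in V^{[j]}$ and the all-ones matrix otherwise.
3. Conjugate each factor by $\mathbf P_i$, and multiply out to obtain a diagonal matrix with the entries of Eq. 5.
4. Apply the theorem that uncorrelated, jointly normal and possibly degenerate variables are independent.

That argument is also short, but it works with a matrix indexed by pairs of sequences and must show that the off-diagonal entries cancel. Ours replaces the first three steps by one expansion of a table (Eq. S1 below), in which there are no cross terms. In place of the fourth, it needs only that the density of independent, identically distributed, centered normal variables is radial.

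Eq. 4 also says more than the theorem, because it is an identity for every realization of the tables. It separates the roles of the assumptions: the neighborhoods determine which sums are empty, while normality supplies the independence of the summands. The variance and sparsity formulas accordingly hold for much more general tables (Section S2).

## Materials and Methods

### Agreement with the basis of Brookes et al.

For an alphabet of size $q$, ref. 1 uses the reflection $\mathbf P=\mathbf I-2\mathbf w\mathbf w^T/\|\mathbf w\|^2$, where $\mathbf w=\mathbf 1-\sqrt q\,\mathbf e$ and $\mathbf e$ is the first coordinate vector. A reflection is orthogonal. Since $\mathbf w^T\mathbf e=1-\sqrt q$ and $\|\mathbf w\|^2=2\sqrt q(\sqrt q-1)$, we have

$$\mathbf P\mathbf e=\mathbf e+\mathbf w/\sqrt q=\mathbf 1/\sqrt q,$$

which is Eq. 1.

In ref. 1, the interaction $U$ is encoded by the vector $q^{-L/2}\bigotimes_{i\in U}\mathbf p(s_i)$, where $\mathbf p(s)=\sqrt q\,\big(P(s,1),\dots,P(s,q-1)\big)$. By Eqs. 1 and 2, the entries of this vector are exactly the values $\phi_{\mathbf a}(\mathbf s)$ with $U(\mathbf a)=U$.

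## S1 Formal statements and proofs

Throughout, an empty sum is 0, an empty product is 1, and $\mathcal N(0,0)$ is the point mass at zero.

### S1.1 Joint distribution of the coefficients

**Theorem 1.** *Let $f$ be a GNK fitness function with arbitrary neighborhoods and alphabet sizes. Its Fourier coefficients are mutually independent, and $\beta_{\mathbf a}\sim\mathcal N(0,\lambda_{U(\mathbf a)})$, with $\lambda_U$ given by Eq. 5. In particular, if every alphabet has size $q$, then*

$$\lambda_U=\frac1L\sum_{j=1}^L q^{L-K_j}\,I(U\subseteq V^{[j]}).$$

The case of constant alphabet size is Theorem 1 of ref. 1. The general case is Theorem 3 of ref. 1, which is stated there without proof. (Their Eq. S34 omits the factor $1/L$ required for tables of variance $1/L$.)

We need two textbook facts, whose proofs follow that of the theorem.

**Lemma 1.** *(i) A Kronecker product of orthogonal matrices is orthogonal. (ii) If $\mathbf x$ has independent $\mathcal N(0,\sigma^2)$ entries, where $\sigma>0$, and $\mathbf Q$ is orthogonal, then $\mathbf Q^T\mathbf x$ has the same distribution as $\mathbf x$.*

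*Proof of Theorem 1.* Regard table $j$ as a vector $\mathbf f_j$, and set

$$\mathbf Q_j:=\bigotimes_{i\in V^{[j]}}\mathbf P_i,\qquad \boldsymbol\gamma_j:=\mathbf Q_j^T\mathbf f_j.$$

The entries of $\boldsymbol\gamma_j$ are indexed by tuples $(a_i)_{i\in V^{[j]}}$. Padding these tuples with zeros, we write the entries as $\gamma_{j,\mathbf a}$, for $\mathbf a\in\mathcal S$ with $U(\mathbf a)\subseteq V^{[j]}$. By Lemma 1 and the independence of the tables, all the $\gamma_{j,\mathbf a}$ are independent $\mathcal N(0,1/L)$ variables.

Written out, the equation $\mathbf f_j=\mathbf Q_j\boldsymbol\gamma_j$ says

$$f_j(\mathbf s^{[j]})
=\sum_{\mathbf a:\;U(\mathbf a)\subseteq V^{[j]}}\gamma_{j,\mathbf a}\prod_{i\in V^{[j]}}P_i(s_i,a_i)
=\sum_{\mathbf a:\;U(\mathbf a)\subseteq V^{[j]}}\gamma_{j,\mathbf a}\,\sqrt{m_j}\;\phi_{\mathbf a}(\mathbf s). \tag{S1}$$

The second equality holds because each position $i\notin V^{[j]}$ has $a_i=0$, and so contributes the constant factor $q_i^{-1/2}$ to $\phi_{\mathbf a}$.

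Summing over $j$ and reading off the coefficient of $\phi_{\mathbf a}$ gives

$$\beta_{\mathbf a}=\sum_{j:\;U(\mathbf a)\subseteq V^{[j]}}\sqrt{m_j}\;\gamma_{j,\mathbf a}.$$

Different indices $\mathbf a$ use disjoint sets of the variables $\gamma_{j,\mathbf a}$, so the $\beta_{\mathbf a}$ are mutually independent. Each is a sum of independent $\mathcal N(0,m_j/L)$ variables, and hence has distribution $\mathcal N(0,\lambda_{U(\mathbf a)})$. □

*Proof of Lemma 1.* (i) For orthogonal $\mathbf P_i$, we have $(\bigotimes_i\mathbf P_i)^T(\bigotimes_i\mathbf P_i)=\bigotimes_i\mathbf P_i^T\mathbf P_i=\mathbf I$. (ii) The density of $\mathbf x$ is proportional to $\exp(-\|\mathbf x\|^2/(2\sigma^2))$, and $\mathbf Q^T$ preserves both length and volume. □

### S1.2 Sparsity

The following statement contains Theorems 2 and 4 of ref. 1.

**Theorem 2.** *The sparsity of a GNK fitness function is almost surely given by Eq. 6. In particular, if every alphabet has size $q$, then $S(f)=\sum_{U\in\mathcal T}(q-1)^{|U|}$ almost surely.*

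*Proof.* If $U(\mathbf a)\notin\mathcal T$, the sum in Eq. 4 is empty and $\beta_{\mathbf a}=0$. The finitely many remaining coefficients are normal with positive variance, so almost surely none of them vanishes. Exactly $\prod_{i\in U}(q_i-1)$ indices $\mathbf a$ satisfy $U(\mathbf a)=U$. □

## S2 Extension to tables that are not normal

The derivation of Eq. 4 did not use the distribution of the tables, which gives the following extension. For binary sequences, part (i) is due to Buzas and Dinitz [4].

**Proposition 1.** *Let $f$ be defined by Eq. 3, with table entries that need not be normal.*

*(i) If the entries are uncorrelated, with mean zero and variance $1/L$, then the Fourier coefficients are uncorrelated, with mean zero and the variances of Eq. 5.*

*(ii) If the entries are independent and their distributions have no atoms, then Eq. 6 holds almost surely.*

*Proof.* (i) The map from all the table entries to all the $\gamma_{j,\mathbf a}$ is orthogonal. The $\gamma_{j,\mathbf a}$ are therefore also uncorrelated, with mean zero and variance $1/L$. The claim follows because the sums in Eq. 4 use disjoint sets of these variables.

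(ii) Suppose that $U(\mathbf a)\subseteq V^{[j]}$. By Eq. 4, $\beta_{\mathbf a}$ is a linear form in the table entries. Its coefficients on table $j$ are $\sqrt{m_j}$ times a column of $\mathbf Q_j$, so some entry has a nonzero coefficient. Conditional on all other entries, only one value of this entry makes $\beta_{\mathbf a}$ vanish, and that value has probability zero. The count in the proof of Theorem 2 now applies. □
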